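# Learning the sign of a smooth function: staircase minimax rates for PAC-Bayesian sparse deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the label is the sign of a $\beta$-Hölder score on $[0,1]^d$, possibly corrupted by bounded noise. The score satisfies a margin condition with exponent $\alpha\le 1$, and no regularity is assumed of its zero set. We show that the hinge-loss Gibbs posterior over spike-and-slab ReLU networks, with a data-driven architecture, is adaptively minimax up to logarithms in every dimension, in a sense averaged over sample sizes. We then compute the minimax exponent for all $(\alpha,\beta)$ in dimensions two and three, and for a large range of parameters in higher dimensions. The exponent is a staircase in $\alpha$, governed by the integer part of $1/\alpha$. Away from the corners of the staircase, our upper and lower bounds match up to constants. In every dimension $d\ge4$ the staircase formula fails for some parameters, and we find the correct exponent for a family of such cases.

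## 1 Introduction

Nonparametric classification usually expresses smoothness in one of two ways. In the first, the decision boundary is the graph of a $\beta$-Hölder function, and the minimax rate for noiseless labels is $n^{-\beta/(\beta+d-1)}$ (Mammen and Tsybakov, 1995; Tsybakov, 2004). In the second, the conditional class probability is Hölder and satisfies a margin condition (Audibert and Tsybakov, 2007). Deep networks have been analysed under both descriptions; see Kim et al. (2021), Petersen and Voigtlaender (2021), Meyer (2022) and Zhang et al. (2025).

On the Bayesian side, spike-and-slab networks were studied for regression by Polson and Ročková (2018) and Chérief-Abdellatif (2020). Mai (2024) combined this prior with the hinge loss and proposed a rule for selecting the architecture. The noiseless example of that paper suggests a third description of smoothness:
$$Y=\operatorname{sign} f(X),\qquad f \text{ is } \beta\text{-Hölder}.$$
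Neither classical theory covers it. The class probability is discontinuous, and the zero set of a smooth function can be any closed set. Mai states the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, for a score that is itself a network. In the noiseless case, however, Assumption 2 of that paper requires $|f(X_i)|\ge1$ at every observation. This excludes a score that crosses zero where the design has positive density.

We ask what the minimax rate is when the score does cross zero, and whether the Gibbs posterior attains it. Some condition is necessary, and we impose only $\operatorname{vol}\{|f|\le t\}\le Kt^\alpha$. Let $m$ be the integer part of $1/\alpha$. For $d\in\{2,3\}$ the minimax exponent turns out to be
$$\min\left\{\frac{\beta}{\beta+m(d-1)},\ \frac{\alpha\beta}{d-1+\max\{1,\beta/(m+1)\}}\right\}.$$
The integer $m$ appears because, below order $\beta$, a Hölder function can vanish only to an integer order.

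To our knowledge this rate has not been determined before. The entropy of the Hölder ball gives the exponent $\alpha\beta/(\alpha\beta+d)$. The count of cubes near a level set used in active learning (Minsker, 2012; Locatelli et al., 2017), carried over to this problem, gives $\alpha\beta/(\alpha\beta+d-\alpha\min\{\beta,1\})$. Our results show that the latter is sharp when $\alpha=1$ or $\beta\le1$. In all other cases, and in every dimension, we improve it by a power of $n$.

Several of our tools are classical. The statistical step is a PAC-Bayes argument in the manner of Zhang (2006) and Catoni (2007). Adaptive dyadic partitions go back to Birman and Solomjak (1967), and were used for classification by Scott and Nowak (2006). Zero sets of functions that vanish to finite order were studied by Yomdin (1984) and Batchourine and Fefferman (2007). The main new ingredient is a sharp count of the cubes in which the score is small on a set large enough to contain an observation.

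Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 contains the proofs.

#### Notations

Throughout, $d\ge2$, $\mathcal X=[0,1]^d$, and $\operatorname{vol}$ is Lebesgue measure on $\mathcal X$. We put $u_+=\max(u,0)$ and $\operatorname{sign}0=-1$. With $k$ the largest integer strictly below $\beta$, let
$$\|f\|_{\mathcal C_\beta}=\max_{|\mathbf j|\le k}\|\partial^{\mathbf j}f\|_\infty+\max_{|\mathbf j|=k}\sup_{x\ne y}\frac{|\partial^{\mathbf j}f(x)-\partial^{\mathbf j}f(y)|}{\|x-y\|_\infty^{\beta-k}}.$$
A *cube* is a closed dyadic subcube of $\mathcal X$. Its side is $\ell_Q$, and an *$h$-cube* has side $h$. Sums over sides run through $1,\frac12,\frac14,\dots$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model and the prior. They never depend on $f$, $n$, $\tau$ or a side length.

## 2 Problem and method

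### 2.1 Problem statement

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\{-1,1\}$. A function $F:\mathcal X\to\mathbb R$ has misclassification risk $R(F)=\mathbb P(Y\ne\operatorname{sign}F(X))$. The infimum of $R$ over all measurable functions is $R^*$.

### 2.2 Deep neural networks

A network of depth $L\ge3$ and width $D\ge d$ is given by
$$x^{(0)}=x,\qquad x^{(l)}=(A_lx^{(l-1)}+b_l)_+\in\mathbb R^D\quad(1\le l<L),\qquad f_\theta(x)=A_Lx^{(L-1)}+b_L\in\mathbb R.$$
Its $T\le LD(D+1)$ coefficients form the vector $\theta$. The model $\mathcal M=(S,L,D)$ consists of the networks with $S$ nonzero coefficients, all lying in $[-C_B,C_B]$, where $C_B\ge2$ is fixed. We identify $\theta$ with $f_\theta$ when writing risks.

### 2.3 Gibbs posterior and architecture selection

We use the procedure of Mai (2024, Section 3.4) unchanged. The prior $\pi_{\mathcal M}$ picks $S$ positions uniformly at random and fills them with independent uniform variables on $[-C_B,C_B]$. The weight $\mathrm p_{\mathcal M}$ is $2^{-L}$ times the uniform probability of $D$ among the integers in $[d,\max(e^L,d)]$, times the uniform probability of $S$ in $\{1,\dots,T\}$. Put
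$$r_n^{\rm h}(F)=\frac1n\sum_{i=1}^n(1-Y_iF(X_i))_+,\qquad \hat\rho_{\mathcal M}(d\theta)\propto e^{-\lambda r_n^{\rm h}(f_\theta)}\,\pi_{\mathcal M}(d\theta).$$
The selected posterior is $\hat\rho=\hat\rho_{\widehat{\mathcal M}}$, where $\widehat{\mathcal M}$ minimizes
$$\int r_n^{\rm h}\,d\hat\rho_{\mathcal M}+\frac{\mathrm{KL}(\hat\rho_{\mathcal M},\pi_{\mathcal M})+\log(1/\mathrm p_{\mathcal M})}{\lambda}=-\frac1\lambda\log\Big(\mathrm p_{\mathcal M}\int e^{-\lambda r_n^{\rm h}}d\pi_{\mathcal M}\Big).$$
A minimizer exists because the weights are summable.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** The design has a density bounded by $\bar\mu$. There are $\kappa\in(0,1]$ and a score $f$ with $\|f\|_{\mathcal C_\beta}\le1$ such that
$$\mathbb P(Y\neq\operatorname{sign}f(X)\mid X)\le(1-\kappa)/2 .$$

Thus $g=\operatorname{sign}f$ is the Bayes classifier, and $\kappa=1$ is the noiseless case. We always take $\lambda=2\kappa n/(3+2\kappa)$, which is Mai's fast-rate temperature with noise constant $1/\kappa$.

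**Assumption 2.** For some $\alpha\in(0,1]$ and $K\ge1$, we have $\operatorname{vol}\{|f|\le t\}\le Kt^\alpha$ for all $t>0$.

If the density is also bounded below, this is equivalent to the usual margin condition on $f(X)$. For $\beta\ge1$, a score that changes sign cannot have $\alpha>1$ (Audibert and Tsybakov, 2007, Proposition 3.4).

Let $\mathcal F(K)$ be the set of scores in the unit Hölder ball that satisfy Assumption 2. With uniform design and noiseless labels, define
$$\mathcal R_n(K)=\inf_{\hat\eta}\sup_{f\in\mathcal F(K)}\mathbb P\big(\hat\eta(X)\ne\operatorname{sign}f(X)\big),$$
where the infimum is over possibly randomized classifiers based on $n\ge0$ observations. Our lower bounds concern this smallest model, while the upper bounds allow noise.

### 3.2 General results

Put $a=4e^d$.

**Definition 1.** The *band* of a cube $Q$ is $B_Q=\{x\in Q:|f(x)|\le a\ell_Q^\beta\}$. For $\tau\in(0,1)$, the cube is *$\tau$-heavy* if $\operatorname{vol}(B_Q)>\tau$. We write $N_f(\tau)$ for the number of $\tau$-heavy cubes of all sizes.

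Outside the band, a Taylor polynomial on $Q$ has the same sign as $f$. A cube is $1/n$-heavy when a uniform sample of size $n$ is expected to visit its band.

**Theorem 1.** *Under Assumption 1,*
$$\mathbb E\int R\,d\hat\rho-R^*\lesssim\frac{N_f(1/n)\log^3n}{n}.$$
*There is also a randomized classifier, depending on $\beta$ and $\kappa$, whose expected excess risk is $\lesssim N_f(1/n)/n$.*

The next result is a converse. It holds for all $d$, $\alpha$ and $\beta$.

**Theorem 2.** *There is $C_1=C_1(d,\beta)$ such that*
$$\sup_{f\in\mathcal F(K)}N_f(1/n)\lesssim\log n\sum_{i=0}^{n-1}\mathcal R_i(C_1K).$$
*Consequently, under Assumptions 1 and 2,*
$$\mathbb E\int R\,d\hat\rho-R^*\lesssim\frac{\log^4n}{n}\sum_{i=0}^{n-1}\mathcal R_i(C_1K).$$

In particular, suppose that some method achieves the rate $n^{-u}$, with $u<1$, on $\mathcal F(C_1K)$ with noiseless labels. Then $\hat\rho$ achieves $n^{-u}\log^4n$ on $\mathcal F(K)$ with noisy labels, without knowing $\alpha$, $\beta$ or $K$.

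It remains to count heavy cubes. Let $m\ge1$ be the integer with $m\le1/\alpha<m+1$, and put
$$\nu_1=\frac{\beta}{\beta+m(d-1)},\qquad\nu_2=\frac{\alpha\beta}{d-1+\max\{1,\beta/(m+1)\}},\qquad\nu_3=\frac{\alpha\beta}{\alpha\beta+d-2}.$$
Set $\nu=\min(\nu_1,\nu_2)$. Let $\chi=1$ if $\nu_1=\nu_2$ and $\alpha\beta>1$, and let $\chi=0$ otherwise. For given $d$ and $\beta$, only finitely many $\alpha$ have $\chi=1$.

**Theorem 3.** *Fix $u<\nu_3$. For all $f\in\mathcal F(K)$ and $\tau\in(0,1/2]$,*
$$\tau N_f(\tau)\lesssim\tau^{\nu}\log^\chi(1/\tau)+\tau^u .$$

### 3.3 Rates in specific settings

In this subsection $K$ is fixed and larger than a constant depending on $d$, $\alpha$ and $\beta$.

#### The staircase regime

**Theorem 4.** *We always have $\mathcal R_n(K)\gtrsim n^{-\nu}$. If $\nu<\nu_3$, then*
$$n^{-\nu}\lesssim\mathcal R_n(K)\lesssim n^{-\nu}\log^\chi n,$$
*and, under Assumptions 1 and 2,*
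$$\mathbb E\int R\,d\hat\rho-R^*\lesssim n^{-\nu}\log^{3+\chi}n .$$
*The condition $\nu<\nu_3$ holds if $d\le m+2$, and therefore for all $(\alpha,\beta)$ when $d\le3$. In any dimension, it also holds if $1/\alpha$ is an integer or if $\alpha\beta<2$.*

**Example 1.** For $d=2$ and $\beta=4$, the minimax exponent is as follows.

| $\alpha$ | $(0,\frac27]$ | $[\frac27,\frac13]$ | $[\frac13,\frac7{18}]$ | $[\frac7{18},\frac12]$ | $[\frac12,\frac35]$ | $[\frac35,1]$ |
|---|---|---|---|---|---|---|
| $\nu$ | $2\alpha$ | $\frac47$ | $\frac{12}7\alpha$ | $\frac23$ | $\frac43\alpha$ | $\frac45$ |

At $\alpha=3/5$, the two earlier arguments recalled in the introduction give $6/11$ and $12/19$. The true value $4/5$ is already the exponent for a single $4$-Hölder boundary curve.

**Remark 1.** On a flat step, the hardest scores are perturbations of a function that vanishes to order $m$ along a hypersurface. On a rising step, that function vanishes to order $\min(m+1,\beta)$, on a set as large as the margin condition permits.

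**Remark 2.** For $d\ge3$ we have $\nu\le\beta/(\beta+d-1)<2\beta/(2\beta+d)$. In these dimensions, no method can extend the exponent stated by Mai (2024) to general Hölder scores that cross zero, even when $\alpha=1$.

#### Higher dimensions

From dimension four on, singularities of codimension two can be harder than hypersurfaces.

**Proposition 5.** *Let $d\ge3$ and $\alpha=1/q_1+1/q_2\le1$, with positive integers $q_1,q_2\le\beta$. Then*
$$\mathcal R_n(K)=n^{-\min(\nu,\nu_3)+o(1)}.$$
*If $d\ge4$, $\alpha=\frac12+\frac17$ and $\beta>7$, this exponent is $\nu_3<\nu$. Hence $\nu$ is the minimax exponent for all $(\alpha,\beta)$ if and only if $d\le3$.*

**Remark 3.** When $d\ge4$, $\nu_3<\nu$ and $\alpha$ is not of the above form, we do not determine the exponent. We show only that it lies in $[\nu_3,\nu]$. Theorem 2 still applies there. We also leave open whether the logarithm is needed when $\chi=1$.

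## 4 Proofs

We write $\gamma=\alpha\beta$. Lemmas 2 to 5 are collected at the end of the section.

### Proof for the risk bound

**Proof of Theorem 1.** Put $N=N_f(1/n)$.

*Step 1: a piecewise polynomial classifier.* The cube $\mathcal X$ is heavy, the parent of a heavy cube is heavy, and a heavy cube has volume above $1/n$. So $1\le N\le2n$. Splitting every heavy cube gives a tree with $1+2^dN$ nodes. Its leaves tile $\mathcal X$, are not heavy, and have sides at least $n^{-1/d}/2$.

For a node $Q$ with centre $x_Q$, round $\partial^{\mathbf j}f(x_Q)$ to a nearest point $c_{Q,\mathbf j}$ of $\ell_Q^{\beta-|\mathbf j|}\mathbb Z$, and set
$$P_Q(x)=\sum_{|\mathbf j|\le k}c_{Q,\mathbf j}\frac{(x-x_Q)^{\mathbf j}}{\mathbf j!}.$$
On $Q$, the Taylor remainder and the rounding error are each at most $e^d\ell_Q^\beta$. Therefore
$$gP_Q\ge 2\ell_Q^\beta\quad\text{on }Q\setminus B_Q.\tag{1}$$

*Step 2: a network.* The monomial coefficients of $P_Q$ are bounded. Multiplying a value by a number of size at most $n^C$ takes $O(\log n)$ layers of width two, with coefficients in $[-2,2]$. With Lemma 5, this gives for each leaf a network $\tilde P_Q$ of bounded width and depth $O(\log n)$, with coefficients in $[-2,2]$, such that $\|\tilde P_Q-P_Q\|_\infty\le\ell_Q^\beta$.

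Let $u_Q$ be $\ell_Q^{-\beta}\tilde P_Q$ clipped to $[-1,1]$. By (1), $u_Q=g$ on $Q\setminus B_Q$. For $Q=\prod_i[s_i,t_i]$ put
$$v_Q(x)=\sum_{i=1}^d\big\{(1-n(x_i-s_i))_++(1-n(t_i-x_i))_+\big\},$$
and define
$$F_0=\sum_{Q\text{ leaf}}\big\{(u_Q-v_Q)_+-(-u_Q-v_Q)_+\big\}.$$
Outside the interior of $Q$ we have $v_Q\ge1$, so the corresponding summand vanishes. On $Q$ we have $v_Q=0$ outside a set of volume at most $2d/n$. Hence $|F_0|\le1$ and
$$\mathbb E|F_0(X)-g(X)|\le2\bar\mu\,2^dN(2d+1)/n.\tag{2}$$

Running the summands in parallel gives $F_0=f_{\theta_0}$ in a model $\mathcal M$ with $D\lesssim N$, $L\lesssim\log n$ and $S\lesssim N\log n$. Adding $O(\log n)$ identity layers ensures $D\le e^L$. Then $\log(1/\mathrm p_{\mathcal M})\le2L+\log T\lesssim\log n$.

*Step 3: the Gibbs posterior.* Apply Lemma 2 with $\Pi=\sum_{\mathcal M'}\mathrm p_{\mathcal M'}\pi_{\mathcal M'}$, a measure on the disjoint union of the models. By construction, $\hat\rho$ minimizes $\int r_n^{\rm h}d\rho+\mathrm{KL}(\rho,\Pi)/\lambda$ among distributions carried by a single model. The hinge loss is 1-Lipschitz, so every deterministic such distribution $\rho_0$ gives
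$$\mathbb E\int R\,d\hat\rho-R^*\le\frac3\kappa\left[\int\mathbb E|F(X)-g(X)|\,\rho_0(dF)+\frac{\mathrm{KL}(\rho_0,\Pi)}\lambda\right].\tag{3}$$

Put $G=C_B(D+1)$. The values in layer $l$ are bounded by $G^l$, and induction on the layers gives $\|f_\theta-f_{\theta_0}\|_\infty\le LG^L\|\theta-\theta_0\|_\infty$.

Let $\rho_0$ be $\pi_{\mathcal M}$ conditioned on the event that $\theta$ has the support of $\theta_0$ and $\|\theta-\theta_0\|_\infty\le(nLG^L)^{-1}$. On this event $\|f_\theta-F_0\|_\infty\le1/n$. Its prior mass is at least $(2C_BTnLG^L)^{-S}$, so $\mathrm{KL}(\rho_0,\Pi)\lesssim N\log^3n$. The first claim follows from (2) and (3).

*Step 4: removing the logarithms.* Let $\mathcal G_N$ be the set of classifiers equal to $\operatorname{sign}P_Q$ on each leaf, as $f$ ranges over the scores in the unit Hölder ball with $N_f(1/n)=N$. Common faces are assigned by a fixed rule.

We count $\mathcal G_N$ as Kolmogorov and Tikhomirov (1959) do. The root polynomial has boundedly many possible values. If $Q'$ is a child of $Q$, then
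$$|c_{Q',\mathbf j}-\partial^{\mathbf j}P_Q(x_{Q'})|\lesssim\ell_{Q'}^{\beta-|\mathbf j|}.$$
So $P_{Q'}$ has boundedly many possible values given $P_Q$. One more bit per node describes the tree, and thus $\log|\mathcal G_N|\lesssim N$.

Give each element of $\mathcal G_N$ prior mass $2^{-N}/|\mathcal G_N|$, for all $N$. The resulting Gibbs posterior satisfies (3) for every $\rho_0$. Take the point mass at the classifier built from $f$. By (1), it differs from $g$ on a set of volume at most $2^dN/n$. ∎

### Proof for the number of heavy cubes

**Proof of Theorem 3.** Put $b=\min(\beta,m+1)$, and let $k'$ be the largest integer strictly below $b$. Then $\|f\|_{\mathcal C_b}\lesssim1$ and $\nu_2=\gamma/(d-1+\beta/b)$.

Let $H(h)$ be the number of heavy $h$-cubes. Their bands overlap only in null sets, so Assumption 2 gives
$$H(h)\lesssim h^\gamma/\tau.\tag{4}$$
With $h_0=\tau^{1/(d-1+\beta/b)}$, it follows that $\sum_{h<h_0}H(h)\lesssim\tau^{\nu_2-1}$. From now on $h\ge h_0$.

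For $s>0$, define
$$Z_s=\big\{x\in\mathcal X:\ |f(y)|\le\Lambda\max(s,\|y-x\|_\infty)^b\text{ for all }y\in\mathcal X\big\}.$$
The constant $\Lambda\ge2a$ is chosen large enough for Step 1 and for Lemma 3. Roughly, $Z_s$ is the set where $f$ vanishes to order $b$ when viewed at resolution $s$.

*Step 1: a heavy cube contains a point of high vanishing order.* Put
$$w=\tau h^{1-d},\qquad s(h)=(h^\beta w^{-k'})^{1/(b-k')}.$$
Since $h\ge h_0$, we have $w\le h^{\beta/b}\le\min(h,s(h))$. We claim that
$$B_Q\cap Z_{s(h)}\neq\emptyset\quad\text{for every heavy $h$-cube }Q.\tag{5}$$

Let $P$ be the Taylor polynomial of degree $k$ of $f$ at the centre of $Q$. Then $|\partial^{\mathbf j}(f-P)|\lesssim h^{\beta-|\mathbf j|}$ on $Q$ for $|\mathbf j|\le k$.

A univariate polynomial $q$ of degree at most $k$ satisfies $|q'|\le\Gamma|q|$ outside a set of length $2k^2/\Gamma$. This is trivial for constants. Otherwise $q'(t)/q(t)=\sum_i(t-z_i)^{-1}$, and it suffices to remove the points within $k/\Gamma$ of the real parts of the roots $z_i$.

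Apply this to every partial derivative of $P$, including $P$ itself, along every axis-parallel line, with $\Gamma=C/w$. For $C$ large enough, the exceptional points in $Q$ have total volume at most $h^{d-1}w=\tau$. Since $Q$ is heavy, some $x\in B_Q$ is not exceptional. At this point $|\partial^{\mathbf j}P(x)|\le\Gamma^{|\mathbf j|}|P(x)|$. As $w\le h$, we get
$$|\partial^{\mathbf j}f(x)|\lesssim h^\beta w^{-|\mathbf j|},\qquad|\mathbf j|\le k.$$
For $y\in\mathcal X$ put $z=\max(s(h),\|y-x\|_\infty)\ge w$. Taylor's formula of order $k'$ at $x$ gives
$$|f(y)|\lesssim h^\beta(z/w)^{k'}+z^b=s(h)^{b-k'}z^{k'}+z^b\le2z^b.$$
This proves (5).

*Step 2: a first count.* We show that
$$H(h)\lesssim h^{\alpha b-d}+h^{1-d}\sum_{h\le\ell\le\min(s(h),1)}\ell^{\alpha b-1}.\tag{6}$$
Call a cube $U$ *flat* if $\max_U|f|\le\Lambda\ell_U^b$. The cube $\mathcal X$ is flat. By Assumption 2, there are $\lesssim\ell^{\alpha b-d}$ flat $\ell$-cubes. This accounts for the first term of (6).

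Let $Q$ be a heavy $h$-cube that is not flat. By continuity, it meets one of the level sets $\{f=\pm ah^\beta\}$. Let $U$ be the largest non-flat cube containing $Q$, and let $\ell$ be its side. A cube of side at least $s$ that meets $Z_s$ is flat, so (5) gives $\ell<s(h)$.

The parent of $U$ is flat, so there are $\lesssim\ell^{\alpha b-d}$ possible cubes $U$ of side $\ell$. Since $ah^\beta\le\Lambda\ell^b/2$, Lemma 3 shows that each contains $\lesssim(\ell/h)^{d-1}$ possible cubes $Q$. Summing over $\ell$ proves (6).

*Step 3: a better count when $s(h)<h$.* Assume $\alpha b>1$, and put $\zeta=(\alpha b-1)\beta/b$. Fix $\epsilon\in(0,1)$ with $\zeta+\epsilon\ne1$. Write $s=s(h)$ and suppose $s<h$. We show that
$$H(h)\lesssim s^{\alpha b-1}h^{1-d}+h^{2-d-\epsilon}.\tag{7}$$

Let $J(\ell)$ be the number of $\ell$-cubes that meet $Z_s$. By (5), $H(h)\le J(h)$. Take an $\ell$-cube $Q$ with $\ell\ge h$, let $P$ be the Taylor polynomial of degree $k$ at its centre, and put $\sigma=\max(s,\ell^{\beta/b})\le\ell$. Then $|f-P|\lesssim\sigma^b$ on $Q$.

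Each $x\in Z_s\cap Q$ lies in an axis-parallel box of side $\sigma$ inside $Q$, and $|P|\lesssim\sigma^b$ on that box. By scaling and the equivalence of norms on polynomials of degree at most $k$, there is a constant $C_3$ such that
$$Z_s\cap Q\subset W_Q:=\{x\in Q:\ |\partial^{\mathbf j}P(x)|\le C_3\sigma^{b-|\mathbf j|}\text{ for all }|\mathbf j|\le k\}.$$
Conversely, expanding $P$ at a point of $W_Q$ shows that $|f|\lesssim\sigma^b$ at all points of $Q$ within distance $\sigma$ of $W_Q$.

The set $W_Q$ is defined by a bounded number of polynomial inequalities of bounded degree. Let $C_2$ be the corresponding constant of Lemma 4, and fix a dyadic $\delta\le1/2$ with $C_2\le\delta^{-\epsilon}$. Call $Q$ *rich* if the projection of $W_Q$ along some coordinate axis has $(d-1)$-dimensional measure at least $(\delta\ell)^{d-1}/d$.

If $Q$ is not rich, Lemma 4 shows that at most $\delta^{2-d-\epsilon}$ of its subcubes of side $\delta\ell$ meet $Z_s$.

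If $Q$ is rich, each line parallel to that axis and meeting $W_Q$ contains a segment of length $\sigma$ in $Q$ on which $|f|\le C\sigma^b$. By Fubini's theorem,
$$\operatorname{vol}(Q\cap\{|f|\le C\sigma^b\})\gtrsim\ell^{d-1}\sigma.$$
Assumption 2 therefore allows only $\lesssim\sigma^{\alpha b-1}\ell^{1-d}$ rich $\ell$-cubes. Each has $\delta^{-d}$ subcubes of side $\delta\ell$.

Put $\Phi(\ell)=\ell^{d-2+\epsilon}J(\ell)$. The two cases together give
$$\Phi(\delta\ell)\le\Phi(\ell)+C(s^{\alpha b-1}+\ell^\zeta)\ell^{\epsilon-1}.$$
Iterate along the sides $h,h/\delta,h/\delta^2,\dots$ until reaching $(\delta,1]$, where $\Phi$ is bounded. Summing the geometric series yields
$$\Phi(h)\lesssim1+s^{\alpha b-1}h^{\epsilon-1}+h^{\zeta+\epsilon-1}.$$
Since $s\ge h^{\beta/b}$, we have $h^\zeta\le s^{\alpha b-1}$, and (7) follows.

*Step 4: summing over scales.* Suppose first that $\gamma\le1$. Then $b=\beta$ and $h_0=\tau^{1/d}$. Both $\beta$ and $m$ are at most $1/\alpha$, so $\nu_1\ge\gamma/d=\nu_2$. Also $s(h)/h=(h/h_0)^{dk/(\beta-k)}$. Hence (6) gives
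$$\sum_{h\ge h_0}H(h)\lesssim\sum_{h\ge h_0}h^{\gamma-d}\big(1+\log(h/h_0)\big)\lesssim h_0^{\gamma-d}=\tau^{\nu-1}.$$

Suppose now that $\gamma>1$. Then $k'=m$ and $\alpha b>1$. Use (6) when $s(h)\ge h$ and (7) otherwise, and combine with (4):
$$H(h)\lesssim\min(s(h),1)^{\alpha b-1}h^{1-d}+\min\{h^{2-d-\epsilon},h^\gamma/\tau\}.$$
The sum of the second term over $h$ is $\lesssim\tau^{\gamma/(\gamma+d-2+\epsilon)-1}$. This is at most $\tau^{u-1}$ when $\epsilon$ is small.

For the first term, note that $s(h)=(h^{\beta+m(d-1)}\tau^{-m})^{1/(b-m)}$. It equals $h_0^{\beta/b}$ at $h_0$, and it equals $1$ at $h_1=\tau^{m/(\beta+m(d-1))}>h_0$. The sides $h\ge h_1$ contribute $\lesssim h_1^{1-d}=\tau^{\nu_1-1}$.

On $[h_0,h_1]$, the first term is a power of $\tau$ times a fixed power of $h$. It takes the values $\tau^{\nu_2-1}$ and $\tau^{\nu_1-1}$ at the two endpoints. If $\nu_1\ne\nu_2$, the power of $h$ is nonzero and the geometric sum is $\lesssim\tau^{\nu-1}$. If $\nu_1=\nu_2$, there are $O(\log(1/\tau))$ terms, each equal to $\tau^{\nu-1}$. ∎

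### Proof for the lower bounds

Adding bumps to a score can destroy the margin condition. The next lemma restores it with a single random shift. Its second step is the familiar argument that the label of an unvisited region cannot be guessed; see Haussler et al. (1994). We write $3Q$ for the concentric enlargement of $Q$ by a factor of three.

**Lemma 1.** *Let $\|f\|_{\mathcal C_\beta}\le1$, and suppose $\operatorname{vol}\{|f|\le t\}\le Kt^\alpha$ for $t\ge h^\beta$. Let $0\le n_0<n_1$ be integers. Suppose that $N$ distinct $h$-cubes $Q$ satisfy*
$$\operatorname{vol}(B_Q)\ge\frac1{n_1},\qquad n_0\operatorname{vol}\{x\in3Q\cap\mathcal X:|f(x)|\le(a+3)h^\beta\}\le\frac1{10}.$$
*Then $\sum_{i=n_0}^{n_1-1}\mathcal R_i(C_1K)\ge3^{-d}N/10$, where $C_1=C_1(d,\beta)$.*

**Proof.** Keep $N'\ge3^{-d}N$ of the cubes, chosen so that the sets $3Q$ have disjoint interiors. Let $\varphi_Q$ be rescaled translates of one smooth function, with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $3Q$. Take independent uniform signs $\omega_Q$ and an independent $\xi$ uniform on $[-1,1]$. Put
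$$f_{\omega,\xi}=f+h^\beta\Big(\xi+(a+2)\sum_Q\omega_Q\varphi_Q\Big).$$
Then $\|f_{\omega,\xi}-f\|_\infty\le(a+3)h^\beta$, and $\|f_{\omega,\xi}\|_{\mathcal C_\beta}\le C_0$ for some $C_0=C_0(d,\beta)\ge1$.

*Step 1: the margin condition.* For $t\ge h^\beta$,
$$\operatorname{vol}\{|f_{\omega,\xi}|\le t\}\le\operatorname{vol}\{|f|\le(a+4)t\}\le(a+4)Kt^\alpha.$$

For smaller $t$, fix $\omega$. Let $\mu$ be the image of Lebesgue measure on $\{|f|\le(a+4)h^\beta\}$ under the map $-f_{\omega,0}/h^\beta$. Its total mass is at most $M=(a+4)Kh^\gamma$. The Hardy–Littlewood maximal inequality says that the set of $\xi$ with $\sup_{z>0}\mu([\xi-z,\xi+z])/(2z)>y$ has length at most $3M/y$.

Take $y=15M$. With probability at least $9/10$ over $\xi$, all $t<h^\beta$ satisfy
$$\operatorname{vol}\{|f_{\omega,\xi}|\le t\}=\mu([\xi-th^{-\beta},\xi+th^{-\beta}])\le30Mth^{-\beta}\le30(a+4)Kt^\alpha.$$
The last inequality uses $\alpha\le1$. With $C_1=30(a+4)C_0$, the event $\Omega=\{f_{\omega,\xi}/C_0\in\mathcal F(C_1K)\}$ thus has probability at least $9/10$.

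*Step 2: unavoidable mistakes.* Label independent uniform points $X_1,\dots,X_{n_1}$ by $\operatorname{sign}f_{\omega,\xi}$. For each $i$, let $\hat\eta_i$ be any classifier based on the first $i$ observations.

Let $E_Q\subset3Q$ be the set of points whose label depends on $\omega_Q$. These sets are disjoint and are determined by $\xi$. The label on $E_Q$ equals $\omega_Q$. Moreover
$$B_Q\subset E_Q\subset\{|f|\le(a+3)h^\beta\}.$$
Given $\xi$, the first visit to $E_Q$ therefore occurs at a time in $\{n_0+1,\dots,n_1\}$ with probability
$$(1-\operatorname{vol}E_Q)^{n_0}-(1-\operatorname{vol}E_Q)^{n_1}\ge\tfrac9{10}-e^{-1}\ge\tfrac12.$$
If this time is $i+1$, the first $i$ labels do not depend on $\omega_Q$. So $\hat\eta_i$ misclassifies $X_{i+1}$ with conditional probability $1/2$.

Let $V$ be the number of cubes for which such a mistake occurs. Then $V\le N'$ and $\mathbb EV\ge N'/4$, so $\mathbb E[V\mathbf 1_\Omega]\ge N'/4-N'/10\ge N'/10$. On the other hand, $V$ is at most the total number of mistakes at these times. Conditioning on $(\omega,\xi)$ gives
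$$\mathbb E[V\mathbf 1_\Omega]\le\sum_{i=n_0}^{n_1-1}\ \sup_{\tilde f\in\mathcal F(C_1K)}\mathbb P_{\tilde f}\big(\hat\eta_i(X)\neq\operatorname{sign}\tilde f(X)\big).$$
Take the infimum over each $\hat\eta_i$. ∎

**Proof of Theorem 2.** The $1/n$-heavy cubes have at most $1+\log_2n$ different sides. For each side, apply Lemma 1 with $n_0=0$ and $n_1=n$. Summing gives the first inequality, and Theorem 1 then gives the second. ∎

### Proof for Section 3.3

**Proof of Theorem 4.**

*Step 1: a family of lower bounds.* Let $0\le c<d$ be an integer, and let $q_1,\dots,q_c$ be positive integers not exceeding $\beta$. Put $\vartheta=\sum_{i\le c}1/q_i$. We claim that
$$\mathcal R_n(K)\gtrsim n^{-u}\quad\text{for}\quad u=\frac{\beta\max(\alpha,\vartheta)}{d-c+\beta\vartheta},\quad\text{provided }u\le1.\tag{8}$$

Given a dyadic $h$, define $z$ by $z^{d-c}=h^{\beta(\alpha-\vartheta)_+}$. The condition $u\le1$ means $\beta(\alpha-\vartheta)_+\le d-c$, so $h\le z\le1$. Put
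$$f(x)=c_0\Big(\sum_{i\le c}x_i^{q_i}+\sum_{i>c}(x_i-z)_+^\beta\Big),$$
with $c_0=c_0(d,\beta)\in(0,1]$ small enough that $\|f\|_{\mathcal C_\beta}\le1$. For $h^\beta\le t\le1$,
$$\operatorname{vol}\{|f|\le t\}\lesssim t^\vartheta(z+t^{1/\beta})^{d-c}\lesssim t^{\vartheta+(\alpha-\vartheta)_+}\le t^\alpha,$$
with constants depending only on $d$ and $\beta$. The bound for $t>1$ is trivial.

The box $[0,h]^c\times[0,z]^{d-c}$ contains at least $(z/(2h))^{d-c}$ cubes of side $h$. For each of them, both volumes in Lemma 1 are of order $h^{d-c+\beta\vartheta}$; the lower estimate uses $h^{\beta/q_i}\le h$.

Choose $h$ with $h^{d-c+\beta\vartheta}\asymp1/n$, small enough that Lemma 1 applies with $n_0=n$ and some $n_1\lesssim n$. Since $\mathcal R_i$ is nonincreasing in $i$, for $K$ large enough we obtain
$$\mathcal R_n(K)\gtrsim\frac{(z/h)^{d-c}}n\asymp h^{\beta\max(\alpha,\vartheta)}\asymp n^{-u}.$$

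*Step 2: choosing the member of the family.* Note that $\nu\le\nu_1<1$. In each of the following cases, (8) applies with $u=\nu$.

- If $\nu=\nu_2$ and $\beta\le m+1$, take $c=0$.
- If $\nu=\nu_2$ and $\beta>m+1$, take $c=1$ and $q_1=m+1$.
- If $\nu_1<\nu_2$, take $c=1$ and $q_1=m$. Here $\gamma>1$ by Step 4 of the proof of Theorem 3, so $m<\beta$.

*Step 3: upper bounds.* If $\nu<\nu_3$, apply Theorem 3 with $u=\nu$ and $\tau=1/n$, and then both parts of Theorem 1.

Finally, direct comparison gives
$$\nu_1<\nu_3\iff d-2<\alpha m(d-1),\qquad\nu_2<\nu_3\iff\gamma<1+\max\Big\{1,\frac\beta{m+1}\Big\},\tag{9}$$
and the same equivalences hold with the inequalities reversed. Since $\alpha m>m/(m+1)$, the first condition holds when $d\le m+2$. It also holds when $\alpha m=1$. The second holds when $\gamma<2$. ∎

**Proof of Proposition 5.** Theorems 1 and 3 give the upper bound. For the lower bound, use Theorem 4 together with (8) for $c=2$, where $\vartheta=\alpha$ and $u=\nu_3$.

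For $\alpha=9/14$ we have $m=1$. If $d\ge4$, then $\alpha<2/3\le(d-2)/(d-1)$. If $\beta>7$, then $\gamma>1+\beta/2$. Both inequalities in (9) are then strictly reversed, so $\nu_3<\nu$. ∎

### Auxiliary lemmas

**Lemma 2.** *Let Assumption 1 hold, and let $\Pi$ be a measure of mass at most one on a measurable family of functions. Every data-dependent probability distribution $\rho$ on that family satisfies*
$$\mathbb E\int R\,d\rho-R^*\le\frac3\kappa\,\mathbb E\left[\int r_n^{\rm h}\,d\rho-r_n^{\rm h}(g)+\frac{\mathrm{KL}(\rho,\Pi)}\lambda\right].$$

**Proof.** Fix $F$ and $x$, and put $v=\min\{(1-g(x)F(x))_+,2\}$. The hinge loss of $F$ minus that of $g$ is at least $v$ if $Y=g(x)$, and at least $-v$ otherwise.

Put $z=\lambda v/n\le4\kappa/3$. Given $X=x$, the exponential of $-\lambda/n$ times this difference has expectation at most
$$\cosh z-\kappa\sinh z=1-\big(\kappa-\tanh(z/2)\big)\sinh z\le1-\kappa z/3.$$
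We have $v\ge1$ wherever $\operatorname{sign}F\ne g$, so $\mathbb Ev\ge R(F)-R^*$. By independence,
$$\mathbb Ee^{\Psi(F)}\le1,\qquad\text{where }\Psi(F)=\tfrac{\lambda\kappa}3\big(R(F)-R^*\big)-\lambda\big(r_n^{\rm h}(F)-r_n^{\rm h}(g)\big).$$
The Donsker–Varadhan inequality gives $\int\Psi\,d\rho-\mathrm{KL}(\rho,\Pi)\le\log\int e^\Psi d\Pi$. By Jensen's inequality and Fubini's theorem, the right side has nonpositive expectation. ∎

The next lemma is a version of the theorem of Batchourine and Fefferman (2007). We include a short proof of the form we need.

**Lemma 3.** *Let $\|f\|_{\mathcal C_b}\le C_0$. There are $\Lambda_0$ and $C$, depending only on $d$, $b$ and $C_0$, with the following property. Let $U$ be an $\ell$-cube with $\max_U|f|>\Lambda_0\ell^b$, let $|t|\le\frac12\max_U|f|$, and let $h\le\ell$. Then $\{x\in U:f(x)=t\}$ meets at most $C(\ell/h)^{d-1}$ cubes of side $h$.*

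**Proof.** Let $k'$ be the largest integer strictly below $b$. Regard the $j$-th derivative $\nabla^jf$ as a symmetric multilinear form, with the Euclidean operator norm. Put
$$M_j=\max_{x\in U}\|\nabla^jf(x)\|,\qquad O_j=\max_{x,y\in U}\|\nabla^jf(x)-\nabla^jf(y)\|.$$
Then $O_j\lesssim\ell M_{j+1}$ for $j<k'$, and $O_{k'}\lesssim\ell^{b-k'}$. If $M_j\le4O_j$ held for all $j\le k'$, we would get $M_0\lesssim\ell^b$. For $\Lambda_0$ large, there is therefore some $j\le k'$ with $M_j>4O_j$. If $j=0$, then $|f|>\frac34M_0$ on $U$ and the level set is empty. So let $j\ge1$.

The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal (Banach, 1938). Choose $x_0\in U$ and a unit vector $v$ with $|\nabla^jf(x_0)[v,\dots,v]|=M_j$. Choose a basis of unit vectors $v_1,\dots,v_d$, each within $1/(2j)$ of $v$, whose determinant is bounded away from zero in terms of $d$ and $b$. For all $x\in U$ and all indices,
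$$|\nabla^jf(x)[v_{i_1},\dots,v_{i_j}]|\ge M_j-M_j/2-O_j>0.$$
In the coordinates given by this basis, no partial derivative of order $j$ vanishes on $U$.

Tile $\mathbb R^d$ by the parallelepipeds of the lattice generated by $hv_1,\dots,hv_d$. Only $O((\ell/h)^{d-1})$ tiles meet $\partial U$, and only $O((\ell/h)^{d-1})$ of the lines carrying the edges of the tiles meet $U$. By Rolle's theorem, each partial derivative of $f-t$ of order $0,\dots,j-1$ has at most $j$ zeros on the intersection of such a line with $U$. Mark all these zeros. There are $O((\ell/h)^{d-1})$ marked points.

Consider a tile inside $U$ that meets $\{f=t\}$. Among the partial derivatives of $f-t$ of order below $j$ that vanish somewhere on the tile, let $\psi$ have the highest order. Its first partial derivatives do not vanish on the tile. So $\psi$ is monotone in each coordinate and attains its minimum and maximum at vertices. The union of the edges is connected, so $\psi$ vanishes on an edge, and the tile contains a marked point.

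Each point belongs to at most $2^d$ tiles, and each tile meets boundedly many $h$-cubes. The bound follows. ∎

The following is a form of Vitushkin's covering argument; see Yomdin and Comte (2004).

**Lemma 4.** *Let $W\subset[0,1]^d$ be defined by at most $q$ non-strict polynomial inequalities of degree at most $q$, and let $\delta\le1$ be dyadic. Suppose that the projection of $W$ along each coordinate axis has $(d-1)$-dimensional measure less than $\delta^{d-1}/d$. Then $W$ meets at most $C_2\delta^{2-d}$ cubes of side $\delta$, where $C_2$ depends only on $d$ and $q$.*

**Proof.** Shift the grid $\delta\mathbb Z^d$ uniformly at random. The expected number of axis-parallel grid lines meeting $W$ is less than one. Fix a shift for which there are none.

For a closed grid cell meeting $W$, take a face of least dimension that meets $W$, counting the cell itself as a face. This face has dimension at least two, and its relative boundary misses $W$. Its relative interior therefore contains a whole connected component of the intersection of $W$ with the affine hull of the face.

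There are $O(\delta^{2-d})$ such affine hulls. The intersection of $W$ with each has a number of components bounded in terms of $d$ and $q$ (Milnor, 1964). Each face belongs to at most $2^d$ cells, and each cell meets at most $3^d$ cubes of side $\delta$. ∎

**Lemma 5** (Schmidt-Hieber, 2020, Lemma A.2). *For every integer $j\ge1$, there is a ReLU network with $j+4$ hidden layers, width six and coefficients in $[-1,1]$ that maps $[0,1]^2$ into $[0,1]$ and approximates $(x,y)\mapsto xy$ uniformly within $2^{-j}$.*
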